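# Identification of principal causal effects with unrestricted principal strata: Gaussian strata are the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Antonelli showed that a linear outcome model with Gaussian principal strata only partially identifies principal causal effects when principal ignorability fails. We ask which other distributions of the strata have this defect. We keep their outcome model, let principal ignorability fail in both arms, and leave the joint law of the two potential intermediates unrestricted, with no copula, auxiliary variable or moment condition. We determine the identified set exactly. It is finite unless the strata are elliptical or an explicit coincidence occurs between the arms, and it is two-dimensional only for Gaussian strata. If the law of the strata has no symmetry up to Gaussian noise, then both the causal effects and that entire law are point identified. The proof rests on a classification of the bivariate laws with infinitely many such symmetries. We give consequences for positive, binary and monotone intermediates. Lastly, we show that generic identification and root-$n$ estimation remain possible when the error distributions are unknown.

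## 1. Introduction

Principal stratification [12] defines causal effects within groups of units that share the same pair of potential values of an intermediate variable. Only one member of the pair is observed, so neither these effects nor the distribution of the strata can be learned without further assumptions.

For continuous intermediates, nonparametric approaches assume principal ignorability together with a known copula for the two potential values [16, 25]. Auxiliary variables can replace principal ignorability, but the joint law of the strata must then be identified by other means, unless the control intermediate is constant [14]. Recent work gives sharp bounds under restrictions on the size of the violation [8, 19].

A different tradition models the outcome and the strata jointly [4, 15, 21], in the hope that the outcome reveals the association between the potential intermediates; see also [1]. Wu and Antonelli [22] examined this strategy in a linear model with Gaussian strata. They proved that the causal effects are only partially identified even when the association is known. They concluded that richer models inherit the problem, and that learning the association requires strong parametric constraints. Richer models do inherit it when the true strata are Gaussian. What happens at any other true distribution was left open.

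Non-normality is a classical source of identification. It is used for errors in variables [5, 13, 20], for independent component analysis and its extensions [9, 11, 17], and, through normal mixtures, for binary principal strata [23]. Elliptical symmetry is a known obstacle in regression with unlinked samples [2, 3]. We borrow these general ideas. The results themselves do not apply here, because our two latent variables have arbitrary dependence and an unknown joint law, and each arm records a different pair of functions of them.

In this article we make three contributions. First, we show that the identified set is indexed by linear maps that preserve the law of the strata up to a Gaussian factor. Second, we classify the laws with infinitely many such maps. Exact symmetry groups of nondegenerate laws are compact [6], but these groups need not be, and the classification contains an unexpected family of normal mixtures. It yields a necessary and sufficient condition for a finite identified set, which is our main result. Third, we remove the assumption of Gaussian errors for generic strata. All proofs are in Appendix A.

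## 2. Notation and review of existing work

### 2.1. Notation and estimands

Let $T$ be a binary treatment, and let $S(t)$ and $Y(t)$ be the potential intermediate and outcome. The principal stratum is $\boldsymbol U=(S(0),S(1))^T$, and the principal causal effect is
$$PCE(\boldsymbol u)=E\{Y(1)-Y(0)\mid \boldsymbol U=\boldsymbol u\}.$$
We assume SUTVA, treatment ignorability and positivity. We omit covariates, so that with covariates the results apply within each of their levels. The data then determine exactly the laws $P_t$ of $(S(t),Y(t))$, $t=0,1$.

We study the model
$$Y(t)=\lambda_t+\beta_{t0}S(0)+\beta_{t1}S(1)+\epsilon_t,\qquad \epsilon_t\sim N(0,\sigma^2),\qquad \boldsymbol U\sim F,\tag{1}$$
where $\sigma^2>0$ and $\epsilon_t$ is independent of $\boldsymbol U$. The only condition on $F$ is that it is *full*, meaning not concentrated on a line.

Write $\boldsymbol\beta_t=(\beta_{t0},\beta_{t1})^T$ and $\theta=(\lambda_0,\lambda_1,\boldsymbol\beta_0,\boldsymbol\beta_1,\sigma^2)$. Then $PCE(\boldsymbol u)=\lambda_1-\lambda_0+(\boldsymbol\beta_1-\boldsymbol\beta_0)^T\boldsymbol u$. Principal ignorability holds in arm $t$ when $\beta_{t,1-t}=0$. We call $\theta$, or its slopes, *regular* if $\beta_{01}\beta_{10}\neq0$.

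The identified set $\mathcal I$ consists of all $\theta'$, regular or not, that reproduce $(P_0,P_1)$ together with some full $F'$. A regular $\theta'$ determines its $F'$ by deconvolution. Thus for regular $\theta$, the statement $\mathcal I=\{\theta\}$ means that both the causal effects and $F$ are identified.

### 2.2. Review of the Gaussian case

Model (1) with Gaussian $F$ is the model of [22]. The observed laws then have ten parameters and the model has twelve. Both $\sigma^2$ and the correlation $\rho$ of $S(0)$ and $S(1)$ can vary without changing the data, and Proposition 1 of [22] gives the resulting regions for $\beta_{01}$ and $\beta_{10}$ at fixed $\rho$. For binary intermediates with known $F$, Appendix C of [22] identifies these two slopes up to sign.

## 3. On the symmetries of the principal strata

### 3.1. Matching the two arms

Write $MF$ for the image of $F$ under a matrix $M$, and $F\simeq F'$ if two laws differ by a translation. Let $\phi$ be the characteristic function of $F$. For a symmetric matrix $\Delta$ of any signature, $F\oplus\Delta$ stands for the function $\phi(x)\exp(-x^T\Delta x/2)$, which we identify with a law when it is a characteristic function. For positive semidefinite $\Delta$, this adds Gaussian noise. We count point masses as Gaussian, and call a real random variable symmetric if it is symmetric about some point.

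**Definition 1.** An invertible matrix $M$ is a *symmetry* of $F$ if $MF\simeq F$. It is a *weak symmetry* if $MF\simeq F\oplus\Delta(M)$ for some $\Delta(M)$. The weak symmetries form a group $G(F)$.

With $e=(0,1)^T$, Model (1) gives
$$P_t\simeq L_tF\oplus\sigma^2ee^T,\qquad L_0=\begin{pmatrix}1&0\\ \beta_{00}&\beta_{01}\end{pmatrix},\qquad L_1=\begin{pmatrix}0&1\\ \beta_{10}&\beta_{11}\end{pmatrix}.\tag{2}$$
For regular $\theta$, the noise-free control law is therefore the image of the noise-free treated law under $C=L_0L_1^{-1}$, up to translation. This matrix encodes all four slopes:
$$(\beta_{00},\beta_{01},\beta_{10},\beta_{11})=(C_{22},\,-\det C,\,1,\,-C_{11})/C_{12}.\tag{3}$$
Equation (3) is a bijection between regular slopes and invertible matrices with $C_{12}\ne0$.

On the scale of $\boldsymbol U$, the errors of the two arms act along
$$a=L_0^{-1}e=(0,1/\beta_{01})^T,\qquad b=L_1^{-1}e=(1/\beta_{10},0)^T.$$
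Call a pair $(M,\delta)$ *admissible* if $M$ is invertible, $Mb$ is not parallel to $a$, $\delta<\sigma^2$, $F\oplus\delta aa^T$ is a full law, and
$$M(F\oplus\delta bb^T)\simeq F\oplus\delta aa^T.\tag{4}$$

**Theorem 1.** *Suppose that $\theta$ is regular. The regular members of $\mathcal I$ correspond one-to-one to the admissible pairs. The member corresponding to $(M,\delta)$ has error variance $\sigma^2-\delta$, and its slopes are given by (3) applied to $L_0ML_1^{-1}$. In every admissible pair, $M$ belongs to $G(F)$ and determines $\delta$.*

For example, a centrally symmetric $F$ admits the pair $(-I,0)$, which reverses the signs of $\beta_{01}$, $\beta_{10}$ and $\rho$. Note also that $G(P_t)=L_tG(F)L_t^{-1}$. Although the strata are latent, the structure of $G(F)$ can be read from either arm alone.

### 3.2. Laws with infinitely many weak symmetries

A law is *elliptical* if it is rotation invariant in suitable affine coordinates.

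**Definition 2.** A full, non-Gaussian law is of one of the following types if, in suitable affine coordinates, it has the stated form.

- *Type 1:* the law of $(Z,N)$, where $N$ is standard normal and independent of $Z$.
- *Type 2:* a mixture of bivariate normal laws with zero means, unit variances and a random correlation $R\in[-1,1]$.
- *Type 3:* a law with characteristic function $\chi(\|x\|)\exp(-x^T\Sigma x/2)$ for some function $\chi$ and symmetric matrix $\Sigma$.

Type 3 contains the non-Gaussian elliptical laws and their convolutions with Gaussians.

**Theorem 2.** *Let $F$ be full. Then $G(F)$ is infinite if and only if $F$ is Gaussian or of Type 1, 2 or 3. For Gaussian $F$ it contains every invertible matrix. Otherwise, in the coordinates of Definition 2, it is as follows.*

1. *For Type 1, it consists of the invertible upper triangular matrices with $M_{11}=1$, together with those with $M_{11}=-1$ if $Z$ is symmetric.*
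2. *For Type 2, it consists of the diagonal and antidiagonal matrices whose two nonzero entries have product $1$, together with those with product $-1$ if $R$ is symmetric.*
3. *For Type 3, it is the orthogonal group $O(2)$.*

Type 1 is the analogue of the known obstruction for errors in variables [5, 20]. Type 2 laws have been studied for other reasons [24]. They arise here because their characteristic function is Gaussian apart from a function of $x_1x_2$, and this product is preserved by stretching one axis while shrinking the other.

## 4. Identification when principal ignorability fails

### 4.1. The size of the identified set

Even an infinite group can leave few admissible pairs, because (4) ties $\Delta(M)$ to the directions of the errors. One coincidence removes this restriction.

**Definition 3.** The arms are *congruent* if $P_0$ is the image of $P_1$ under a map $(s,y)\mapsto(c_1s+c_2,\ \pm y+c_3s+c_4)$ with $c_1\neq0$.

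**Theorem 3.** *Suppose that $\theta$ is regular.*

1. *If $F$ is Gaussian, then $\mathcal I$ contains a two-parameter family: an interval of error variances occurs, each with a continuum of slopes.*
2. *If $F$ is elliptical but not Gaussian, then $\sigma^2$ is identified and $\mathcal I$ is a one-parameter family.*
3. *Suppose that $F$ is not elliptical, that it is of Type 1, 2 or 3, and that the arms are congruent. In Type 2, suppose also that $S(0)$ and $S(1)$ are not conditionally independent given $R$. Then every error variance in $(0,\sigma^2]$ occurs in $\mathcal I$, and each variance occurs in only finitely many members.*
4. *In every other case $\mathcal I$ is finite. Moreover $|\mathcal I|\le|G(F)|$, so that $\theta$ and $F$ are point identified whenever $G(F)=\{I\}$.*

The Gaussian law is thus the only one that loses two dimensions. With finite variances, congruence forces the least squares regressions of $Y$ on $S$ to have the same residual variance in both arms. When these variances differ, $\mathcal I$ is infinite if and only if $F$ is elliptical.

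The third case shows that skewness alone is not enough. Take $S(0)=Z+N$ and $S(1)=Z-N$, with $Z$ exponential and $N$ an independent standard normal. If $\beta_{01}=\beta_{10}\neq0$, then $\mathcal I$ is a continuum. If $|\beta_{01}|\ne|\beta_{10}|$, it is finite.

Third moments, when they exist, give a simple check. Every weak symmetry preserves the cubic form that maps $x$ to the third cumulant of $x^T\boldsymbol U$. Suppose this form has three distinct complex linear factors, which can be checked from $(S,Y)$ in either arm. Then $G(F)$ permutes the factors, and an element fixing all three is a real scalar with cube one. Hence $|\mathcal I|\le6$.

### 4.2. Assumptions used in practice

We first return to the setting in which the law of the strata is known.

**Corollary 1.** *Suppose that $\theta$ is regular and that $F$ is known and not Gaussian. Then $\sigma^2$ is identified, and at most four values of $\theta$ are compatible with the data.*

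The intervals in Proposition 1 of [22] therefore have no counterpart for any other known $F$. The next result needs no knowledge of $F$ and places no restriction on competing models.

**Corollary 2.** *Suppose that $\theta$ is regular and that the closed convex hull of the support of $F$ is a product of two intervals, each bounded on at least one side. If neither $S(0)$ nor $S(1)$ is symmetric, then $\theta$ and $F$ are point identified.*

This covers every positive density on $(0,\infty)^2$, such as lognormal or gamma margins joined by an unknown copula with positive density. It covers every positive density on $(0,1)^2$ with asymmetric margins, as for partial compliance. It also covers binary intermediates with all four strata present and $P\{S(t)=1\}\ne1/2$ for both $t$. In that case the signs left open in Appendix C of [22] are identified, as are the stratum probabilities.

Wu and Antonelli ask in their discussion whether monotonicity can narrow their regions.

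**Corollary 3.** *Suppose that $\theta$ is regular and that $S(1)\ge S(0)$ is imposed on Model (1). Then $\sigma^2$ is identified. The identified set is finite unless $F$ is elliptical with bounded support.*

### 4.3. Violations in one arm only

If principal ignorability holds in both arms, the data carry no information on the copula. If it holds in exactly one, the problem reduces to an unlinked regression in the sense of [2, 3].

**Proposition 1.** *Suppose that $\beta_{01}=0\neq\beta_{10}$ and that $F$ is neither Gaussian nor of Type 1. Then $\mathcal I$ corresponds one-to-one to the vectors $w$ with $w_1\ne0$ for which $w^T\boldsymbol U$ has the law of $S(0)$ up to translation. If $F$ has a moment generating function near the origin, then $\mathcal I$ is finite if and only if $F$ is not elliptical.*

## 5. Extensions to unknown error distributions

Now let the errors in (1) have mean zero, be independent of $\boldsymbol U$, and otherwise have unknown laws that may differ between arms. Let $\kappa_{jk}$ denote a joint cumulant of order $(j,k)$. For regular candidate slopes $\boldsymbol\beta'$, define
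$$g_{jk}(\boldsymbol\beta')=\kappa_{jk}\Big(S,\ \frac{Y-\beta_{00}'S}{\beta_{01}'}\ \Big|\ T=0\Big)-\kappa_{jk}\Big(\frac{Y-\beta_{11}'S}{\beta_{10}'},\ S\ \Big|\ T=1\Big).\tag{5}$$
Let $g$ collect the six terms with $j,k\ge1$ and $j+k\le4$.

Each arm imputes the missing intermediate from the outcome. At the true slopes, the imputation error is independent of $\boldsymbol U$ and drops out of mixed cumulants, as in Geary's method [13]. Hence $g(\boldsymbol\beta)=0$. Let $\hat g$ be the version of $g$ computed from $n$ independent observations.

**Theorem 4.** *There is a nonzero polynomial $\Pi$ in the twelve cumulants of $\boldsymbol U$ of orders two to four with the following property. Suppose that the slopes are regular, that $\boldsymbol U$ and the errors have finite fourth moments, and that $\Pi\ne0$.*

1. *The slopes, the principal causal effects and $\rho$ are identified. So is $F$, if the characteristic functions of $S(1)$ and $\epsilon_0$ are nonzero on dense sets.*
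2. *Suppose that eighth moments are finite. Let $\hat{\boldsymbol\beta}$ minimize $\|\hat g\|^2$ over a compact set of regular slopes containing $\boldsymbol\beta$ in its interior. Then $\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)$ is asymptotically normal with mean zero, and the same holds for the resulting estimators of $PCE(\boldsymbol u)$ and $\rho$.*

The condition $\Pi\ne0$ involves only $F$ and fails on a Lebesgue null set of cumulants. In particular, point identification is the generic case of Theorem 3. There are six equations for four slopes, so the model can also be refuted by the data.

## 6. Discussion

In a linear outcome model that allows violations of principal ignorability, partial identification comes from symmetry of the strata. It is not caused by their being continuous or by their copula being unknown. A Gaussian working model for the strata discards the features of the data that carry the identifying information.

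There are limits to these results. They use linearity and the independence of the errors from the strata, and for unrestricted outcome models the nonidentification in Theorem 3 of [22] still applies. They are also pointwise. Near an elliptical law the information is weak, and the regions of [22] may describe a moderate sample better than a point estimate does. We have not studied finite-sample performance. Finally, our classification is complete for Gaussian errors, while for unknown errors we have only a generic result. Describing the exceptional laws in that setting remains open.

## Appendix A: Proofs

Throughout, $x=(u,v)$, and $\mathcal Q$ is the real vector space of polynomials $q(x)=ic^Tx-x^T\Delta x/2$ with real $c$ and $\Delta$. Thus $M\in G(F)$ means that
$$\phi(M^Tx)=\phi(x)e^{q_M(x)}\qquad\text{for some }q_M\in\mathcal Q.$$
The polynomial $q_M$ is unique because $\phi$ does not vanish near the origin. We say that $\phi$ has *ridge form* if $\phi(x)=\chi(\xi^Tx)e^{q(x)}$ for some function $\chi$, vector $\xi$ and $q\in\mathcal Q$. This form is preserved by affine maps and by $\oplus$.

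**Lemma 1.** *(a) In dimension one or two, if $\phi(Ax)=\phi(x)e^{q(x)}$ with $q\in\mathcal Q$ and $A$ of spectral radius below one, then the law is Gaussian. In particular, if $\chi$ is a non-Gaussian characteristic function on $\mathbb R$ and $\chi(cu)=\chi(c'u)e^{q(u)}$, then $|c|=|c'|$.*

*(b) A full law has ridge form if and only if it is Gaussian or of Type 1.*

*Proof.* For (a), write $\phi(x)=\phi(A^nx)\exp\{-\sum_{k<n}q(A^kx)\}$. The first factor tends to one, and the sum converges in $\mathcal Q$.

For (b), the "if" part and the case $\xi=0$ are clear. Otherwise choose coordinates $(X_1,X_2)$ with $\xi=(1,0)^T$. Then $X_2$ is Gaussian, with variance $\Delta_{22}>0$ by fullness. With $k=\Delta_{12}/\Delta_{22}$, the function $\phi(u,v-ku)$ is a product of a function of $u$ and a function of $v$. So $X_1-kX_2$ is independent of $X_2$. ∎

### A.1. Proof of Theorem 1

Let $\theta'\in\mathcal I$ be regular, with strata law $F'$, and put $\delta=\sigma^2-\sigma'^2$. By (2),
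$$L_0^{-1}L_0'F'\simeq F\oplus\delta aa^T,\qquad L_1^{-1}L_1'F'\simeq F\oplus\delta bb^T.$$
Hence (4) holds for $M=L_0^{-1}C'L_1$, where $C'=L_0'L_1'^{-1}$. The entry $C_{12}'$ equals the first coordinate of $Mb$, so it is nonzero exactly when $Mb$ is not parallel to $a$. The pair is therefore admissible.

Conversely, take an admissible pair. Put $C'=L_0ML_1^{-1}$ and $\sigma'^2=\sigma^2-\delta$, and define the slopes by (3). By admissibility, $V_t=P_t\oplus(-\sigma'^2ee^T)$ are full laws with $V_0=C'V_1+c$ for some vector $c$. This vector is unique, since no probability law is invariant under a nonzero translation.

We need $V_t=L_t'F'+\lambda_t'e$ for both $t$. The equation for $t=1$ defines $F'$ in terms of $\lambda_1'$. The equation for $t=0$ then reads $c=\lambda_0'e-\lambda_1'C'e$. It has exactly one solution, because $C'_{12}\neq0$ makes $e$ and $C'e$ a basis.

Finally, (4) says that $M\in G(F)$ with $\Delta(M)=\delta(aa^T-Mbb^TM^T)$. The matrix in parentheses is nonzero, so $M$ determines $\delta$. ∎

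### A.2. Proof of Theorem 2

An affine change of coordinates conjugates $G=G(F)$, so we change coordinates freely. The claim for Gaussian laws is immediate.

**Step 1: the groups of Types 1 and 2.** For Type 1, let $\chi$ be the characteristic function of $Z$. Then $M\in G$ if and only if $\chi(M_{11}u+M_{21}v)=\chi(u)e^{q(u,v)}$ for some $q\in\mathcal Q$. Setting $u=0$ gives $M_{21}=0$. Setting $v=0$ gives $|M_{11}|=1$ by Lemma 1(a). If $M_{11}=-1$, taking moduli shows that $q$ is imaginary, so $Z$ is symmetric. The converse is clear.

For Type 2,
$$\phi(u,v)=e^{-(u^2+v^2)/2}\,E(e^{-Ruv}).\tag{6}$$
The terms of $\log\phi$ of degree above two are $\kappa_n(R)(-uv)^n/n!$ for $n\ge2$, where $\kappa_n(R)$ is the $n$th cumulant. By analyticity, $M\in G$ if and only if $M^T$ preserves all of these terms. Since $\kappa_2(R)>0$, it must map $uv$ to $\pm uv$. The minus sign is allowed exactly when the odd cumulants of $R$ beyond the first vanish, that is, when $R$ is symmetric. This gives the stated group.

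**Step 2: an element with unbounded powers.** Suppose that $\{M^n:n\in\mathbb Z\}$ is unbounded for some $M\in G$. We show that $F$ is Gaussian or of Type 1 or 2. Replace $M$ by $M^2$ or $M^{-2}$ and change coordinates. By the Jordan form, $A=M^T$ then falls under one of four cases. Write $q=q_M$, and let $(X_1,X_2)\sim F$.

*Case 1: $A$ has spectral radius below one.* Then $F$ is Gaussian by Lemma 1(a).

*Case 2: $A(u,v)=(u,\mu v)$ with $0<\mu<1$.* Setting $v=0$ gives $q(u,0)=0$. So $\sum_{k\ge0}q(u,\mu^kv)$ converges in $\mathcal Q$, and iteration gives
$$\phi(u,v)=\phi(u,0)\exp\Big\{-\sum_{k\ge0}q(u,\mu^kv)\Big\}.$$
Lemma 1(b) applies.

*Case 3: $A(u,v)=(u+v,v)$.* Again $q(u,0)=0$, so $q=v(\alpha u+\eta v+i\gamma)$ with real coefficients. Put
$$\tilde q=i\gamma u+\alpha u^2/2+(\eta-\alpha/2)uv,\qquad h=\phi e^{-\tilde q}.$$
Since $\tilde q\circ A-\tilde q=q$, we have $h(u+v,v)=h(u,v)$. Therefore
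$$h(u,0)=\lim_n h(u,u/n)=\lim_n h(0,u/n)=1,$$
which says that $X_1\sim N(\gamma,-\alpha)$.

Fix a real $v\ne0$. Then $\phi(\cdot,v)$ extends to an entire function, with $|\phi(u,v)|\le E(e^{-X_1\operatorname{Im}u})$. Evaluating this Gaussian expectation gives
$$|h(u,v)|\le\exp\{-\alpha(\operatorname{Re}u)^2/2-(\eta-\alpha/2)v\operatorname{Re}u\},\qquad u\in\mathbb C.$$
The bound depends only on $\operatorname{Re}u$, and $h(\cdot,v)$ has the real period $v$. So $h(\cdot,v)$ is bounded, and it is constant by Liouville's theorem. Thus $\phi(u,v)=\phi(0,v)e^{\tilde q(u,v)}$, and Lemma 1(b) applies.

*Case 4: $A(u,v)=(\nu u,\mu v)$ with $\nu>1>\mu>0$.* Lemma 1(a), applied on each axis, shows that $X_1$ and $X_2$ are Gaussian. Standardize them and call their correlation $r_0$. The function $m(u,v)=E(e^{uX_1+vX_2})$ is then entire on $\mathbb C^2$.

For $l+l'\ge3$, the coefficient of $u^lv^{l'}$ in $\log m$ vanishes unless $\nu^l\mu^{l'}=1$. If this equation has no such solution, $F$ is Gaussian. Otherwise all its solutions are multiples of one pair $(j,k)$ of coprime positive integers. Hence
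$$m(u,v)=\exp\{(u^2+v^2)/2+r_0uv\}\,\psi(u^jv^k),$$
where $\psi$ is entire and $\psi(0)=1$.

For real $u\neq0$, reweight $F$ by $e^{uX_1}/m(u,0)$. Under the reweighted law, $(X_2-r_0u)|u|^{-j/k}$ has moment generating function
$$w\mapsto\exp\big(w^2|u|^{-2j/k}/2\big)\,\psi\{\operatorname{sign}(u)^jw^k\}.$$
A pointwise limit of moment generating functions that is finite on $\mathbb R$ is a moment generating function [10]. Letting $u\to\pm\infty$ shows that $\psi\{(\pm1)^jw^k\}$ is one, for each sign.

If $k\ge3$, the corresponding law has second moment zero, so $\psi\equiv1$. If $(j,k)=(1,2)$, the two laws have second moments $\pm2\psi'(0)$. Both must vanish, and again $\psi\equiv1$. Exchanging the coordinates handles $j\ge3$ and $(j,k)=(2,1)$. In all these cases $F$ is Gaussian.

There remains $(j,k)=(1,1)$. Then $e^{r_0w}\psi(w)=E(e^{wR})$ for some random variable $R$, and (6) follows. The bound $|\phi(u,\pm u)|\le1$ gives $E(e^{\mp Ru^2})\le e^{u^2}$ for all $u$, so $|R|\le1$. Thus $F$ is Gaussian or of Type 2.

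**Step 3: all elements have bounded powers.** Every element now has determinant $\pm1$, and those with determinant one are conjugate to rotations. We claim that $G$ is bounded. It suffices to bound the subgroup with determinant one, which has index at most two.

If this subgroup is not contained in $\{\pm I\}$, choose coordinates in which one of its elements $M$ is a rotation by an angle $\omega$ with $\sin\omega\ne0$. For any $B$ in the subgroup, direct calculation gives
$$\operatorname{tr}(MBM^{-1}B^{-1})=2+\sin^2\omega\,\{\operatorname{tr}(BB^T)-2\}.$$
The left side is at most two, so $\operatorname{tr}(BB^T)\le2$. This proves the claim. A bounded group preserves an inner product, so we may assume that $G\subseteq O(2)$.

If $M_n\in G$ converge to $M$, then $q_{M_n}=\log\phi(M_n^T\cdot)-\log\phi$ converges uniformly near the origin, and hence in $\mathcal Q$. So $G$ is closed and $M\mapsto q_M$ is continuous. An infinite closed subgroup of $O(2)$ contains all rotations.

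In that case let $\bar q$ be the average of $q_B$ over the rotations $B$. Averaging the identity $q_{MB}=q_M+q_B\circ M^T$ gives $\bar q=q_M+\bar q\circ M^T$ for every rotation $M$. Thus $\phi e^{\bar q}$ is rotation invariant, and $F$ is Gaussian or of Type 3.

**Step 4: the group of Type 3.** Clearly $G\supseteq O(2)$. The groups in Step 1 preserve a line or a pair of lines, so $F$ is not of Type 1 or 2. By Steps 2 and 3, $G$ preserves an inner product. That inner product is $O(2)$-invariant, so $G=O(2)$. ∎

### A.3. Proof of Theorem 3

We first deal with irregular competitors.

**Lemma 2.** *Let $\theta$ be regular and $F$ non-Gaussian. Then $\mathcal I$ has finitely many irregular members, and it has none unless $F$ is of Type 1.*

*Proof.* By symmetry between the arms, consider members with $\beta_{01}'=0$. Under $P_0$, the variable $Y-\beta_{00}'S$ is then Gaussian and independent of $S$. So $P_0$ has ridge form, and hence so does $F$, which is therefore of Type 1. Also, $P_0$ determines $(\lambda_0',\beta_{00}',\sigma'^2)$. If $\beta_{10}'=0$, then $P_1$ determines the remaining parameters.

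Otherwise $P_1\oplus(-\sigma'^2ee^T)$ is a fixed full law of Type 1. Up to translation it is the law of $V=\xi Z+\zeta N$, where $\xi$ and $\zeta$ form a basis. With $w=(-\beta_{11}',1)^T/\beta_{10}'$, the variable $w^TV$ must have the law of $S(0)$ up to translation. This fixes $|w^T\xi|$ by Lemma 1(a). It then fixes $|w^T\zeta|$, by taking moduli of characteristic functions. So at most four vectors $w$ are possible, and each determines $\boldsymbol\beta_1'$ and $\lambda_1'$. ∎

If $G(F)$ is finite, Theorem 1 and Lemma 2 give $|\mathcal I|\le|G(F)|$. By Theorem 2 and Lemma 2, it remains to count admissible pairs for Gaussian laws and for the three types.

Use the coordinates of Definition 2, transforming $a$ and $b$ as vectors. They remain linearly independent. In each case $\Delta(M)=M\Sigma M^T-\Sigma$ for $M\in G(F)$, where $\Sigma$ is

- the covariance matrix, for a Gaussian law;
- $\operatorname{diag}(0,1)$, for Type 1;
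- the matrix with unit diagonal and off-diagonal entry $\bar r=E(R)$, for Type 2;
- the matrix of Definition 2, for Type 3.

So (4) becomes
$$M(\Sigma+\delta bb^T)M^T=\Sigma+\delta aa^T,\qquad M\in G(F).\tag{7}$$
By (2), the arms are congruent if and only if $F$ has a symmetry $W$ with $Wb=\pm a$. The linear part of the map in Definition 3 is then $L_0WL_1^{-1}$.

**Elliptical laws.** If $F$ is Gaussian, then for every $\delta$ near zero the solutions of (7) form a coset of a conjugate of $O(2)$. Only four of them make $Mb$ parallel to $a$. This proves part 1.

If $F$ is elliptical and not Gaussian, we can take $\Sigma=0$. Then $\Delta(M)=0$ forces $\delta=0$, and all but four elements of $O(2)$ are admissible. This proves part 2.

From now on $F$ is not elliptical.

**Infinitely many pairs force congruence.** For each type we show that every $\delta$ occurs in finitely many admissible pairs, and that infinitely many values of $\delta$ can occur only if the arms are congruent.

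*Type 1.* Fullness gives $1+\delta a_2^2>0$ and $1+\delta b_2^2>0$. The $(2,2)$ entry of (7) determines $|M_{22}|$. Given $M_{11}$ and $M_{22}$, the $(1,2)$ entry determines $M_{12}$. So each $\delta$ has at most four solutions. Comparing determinants gives
$$\frac{\delta a_1^2}{1+\delta a_2^2}=\frac{\delta b_1^2}{1+\delta b_2^2}.$$
If this holds for infinitely many $\delta$, then $a_1^2=b_1^2$ and $a_1^2b_2^2=b_1^2a_2^2$. Linear independence gives $a_1\ne0$ and then $b=\pm(a_1,-a_2)^T$. The symmetry $W=\operatorname{diag}(1,-1)$ shows that the arms are congruent.

*Type 2.* By fullness, the diagonal entries of $\Sigma+\delta aa^T$ and $\Sigma+\delta bb^T$ are positive. Once we know whether $M$ is diagonal or antidiagonal, they determine the absolute values of its entries. So each $\delta$ has at most eight solutions. Let $\pi=\pm1$ be the product of the nonzero entries of $M$. Then (7) gives
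$$(1+\delta a_1^2)(1+\delta a_2^2)=(1+\delta b_1^2)(1+\delta b_2^2),\qquad \bar r+\delta a_1a_2=\pi(\bar r+\delta b_1b_2).$$
If infinitely many $\delta$ occur, infinitely many share the same $\pi$. Then $(a_1^2,a_2^2)$ is a permutation of $(b_1^2,b_2^2)$, $a_1a_2=\pi b_1b_2$, and $\bar r=\pi\bar r$. Hence some signed permutation matrix $W$ with product $\pi$ satisfies $Wb=a$. It lies in $G(F)$ and preserves $\Sigma$, so it is a symmetry.

*Type 3.* Rotate so that $\Sigma=\operatorname{diag}(s_1,s_2)$. Here $s_1\neq s_2$ because $F$ is not elliptical. For fixed $\delta$, (7) has finitely many solutions unless both sides are the same multiple of $I$. That would give $\delta(aa^T-bb^T)=0$, hence $\delta=0$ and $s_1=s_2$, a contradiction. For $\delta\ne0$, traces and determinants give
$$a_1^2+a_2^2=b_1^2+b_2^2,\qquad s_2a_1^2+s_1a_2^2=s_2b_1^2+s_1b_2^2.$$
So $b=\pm(a_1,-a_2)^T$, and $W=\operatorname{diag}(1,-1)$ again shows congruence.

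**Congruent arms.** Let $W$ be a symmetry with $Wb=\pm a$, and put $H=\Sigma+\delta bb^T$. The solutions of (7) are exactly the matrices $WQ$ with $Q\in G(F)$ and $QHQ^T=H$. The vector $WQb$ is parallel to $a$ if and only if $Qb$ is parallel to $b$.

For $0<\delta<\sigma^2$, one such $Q$ is
$$\begin{pmatrix}1&-2H_{12}/H_{22}\\0&-1\end{pmatrix}\ \text{ for Type 1},\qquad \begin{pmatrix}0&\sqrt{H_{11}/H_{22}}\\ \sqrt{H_{22}/H_{11}}&0\end{pmatrix}\ \text{ for Type 2}.$$
For Type 3, take the orthogonal reflection in an eigenvector of $H$. In each case $Q$ has eigenvalues $1$ and $-1$. If $Qb$ is parallel to $b$, then $Qb=\pm b$, so $Q\Sigma Q^T=\Sigma$ and $Q$ is a symmetry of $F$.

For Types 1 and 3, all symmetries of $F$ are diagonal. Then $b$, as an eigenvector of $Q$, lies on a coordinate axis. So $Wb$ is parallel to $b$, which contradicts $Wb=\pm a$. Hence $(WQ,\delta)$ is admissible.

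For Type 2, all symmetries are signed permutations. Then $Q$ exchanges the coordinates, so $b$ lies on one of the diagonals $u=\pm v$, and $a=\pm Wb$ lies on the other. The linear parts of $S(0)$ and $S(1)$ annihilate $a$ and $b$, respectively. Two linear forms are uncorrelated for two different values of $R$ exactly when they are multiples of $X_1+X_2$ and $X_1-X_2$. So this configuration of $a$ and $b$ is equivalent to conditional independence of $S(0)$ and $S(1)$ given $R$. Outside it, $(WQ,\delta)$ is admissible. This proves part 3.

In the remaining configuration, $W$ exchanges the two diagonals. Its entries therefore have product $-1$, and $\bar r=0$. For $\delta\ne0$, the matrix $H$ has equal positive diagonal entries and a nonzero off-diagonal entry. Every $Q\in G(F)$ preserving $H$ is then a signed permutation with product $1$, so $Qb=\pm b$. Only $\delta=0$ is admissible, and $\mathcal I$ is finite. This completes part 4. ∎

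### A.4. Proof of Corollary 1

Let $\theta'$ reproduce the data with the same $F$, and put $\delta=\sigma^2-\sigma'^2$. The matrix $L_0^{-1}L_0'$ has rows $(1,0)$ and $(p,r)$ for some $p$ and $r$. By (2),
$$\phi(u+pv,rv)=\phi(u,v)e^{q(v)},\qquad \operatorname{Re}q(v)=-\delta v^2/(2\beta_{01}^2).$$
There are three cases.

- If $r=1$ and $p\neq0$, then $\phi(npv,v)=\phi(0,v)e^{nq(v)}$. Taking $v=w/(np)$ and $n\to\infty$ shows that $S(0)$ is constant, which is impossible. So $r=1$ implies $p=0$ and $\delta=0$.
- If $r=-1$, applying the identity twice gives $\delta=0$.
- If $|r|\ne1$, iterating the identity or its inverse gives $\phi(u,v)=\phi(u+cv,0)e^{\tilde q(v)}$ for some $c$. So $N_0=S(1)-cS(0)$ is Gaussian and independent of $S(0)$. Fullness makes $N_0$ nondegenerate, which requires $\delta\neq0$.

Suppose that $\delta\ne0$. Then the third case holds in both arms, so we also have $\phi(u,v)=\phi(0,c'u+v)e^{q'(u)}$, with $S(0)-c'S(1)$ independent of $S(1)$. If $cc'=1$, then $N_0$ is independent of $cS(0)+N_0$, which is impossible. If $cc'\neq1$, setting $v=-c'u$ in the two expressions for $\phi$ shows that $S(0)$ is Gaussian. Then $F$ is Gaussian, a contradiction.

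Hence $\delta=0$, and $L_0^{-1}L_0'$ is a symmetry with $r=\pm1$. The product of two such symmetries with $r=-1$ has $r=1$, so it is the identity and the two coincide. Each arm therefore has at most two slope vectors, and each of these determines its intercept. ∎

### A.5. Proofs of Corollaries 2 and 3

For Corollary 2, let $K$ be the closed convex hull of the support. It contains no line, so $F$ is neither Gaussian nor of Type 1, and all members of $\mathcal I$ are regular by Lemma 2. Let $(M,\delta)$ be admissible.

If $\delta<0$, then $F$ has a Gaussian convolution factor and $K$ contains a line, which is impossible. If $\delta>0$, the hulls for $F\oplus\delta aa^T$ and $F\oplus\delta bb^T$ contain lines only in the directions $a$ and $b$, respectively. Then (4) makes $Mb$ parallel to $a$, which is excluded.

So $\delta=0$ and $M$ is a symmetry. It permutes the directions of the edges of $K$, so it is diagonal or antidiagonal. Admissibility excludes the antidiagonal case. Since $M$ preserves each margin up to translation, its diagonal entries are $\pm1$, and asymmetry excludes $-1$. Thus $M=I$.

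For Corollary 3, let $(\theta',F')$ be any monotone model that fits the data. The law $L_0'F'$ is concentrated on a half-plane with nonvertical boundary, or on a nonvertical line if $\beta_{01}'=0$. So its support contains no vertical line. The same is true of $L_0F$.

If $\sigma'^2\ne\sigma^2$, then by (2) one of these two laws is a translate of the other convolved with vertical Gaussian noise, a contradiction. By Theorem 3, finitely many members of $\mathcal I$ have variance $\sigma^2$ unless $F$ is elliptical. An elliptical law on a half-plane has bounded support. ∎

### A.6. Proof of Proposition 1

Here $P_0$ has ridge form. If a member of $\mathcal I$ had $\beta_{01}'\ne0$, then $F'$, $P_1$ and $F$ would in turn have ridge form, contrary to Lemma 1(b). So $\beta_{01}'=0$, and $P_0$ determines $(\lambda_0,\beta_{00},\sigma^2)$.

The treated arm then requires $L_1'F'+\lambda_1'e=L_1F+\lambda_1e$. This means that $\beta_{10}'\ne0$ and that $F'$ is the law of $(w^T\boldsymbol U+c,\,S(1))$, where
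$$w=(\beta_{10},\ \beta_{11}-\beta_{11}')^T/\beta_{10}',\qquad c=(\lambda_1-\lambda_1')/\beta_{10}'.$$
The only remaining requirement is that $w^T\boldsymbol U+c$ have the law of $S(0)$. This proves the first claim.

All solutions $w$ lie on the ellipse $\operatorname{Var}(w^T\boldsymbol U)=\operatorname{Var}\{S(0)\}$. Along this ellipse, each cumulant of $w^T\boldsymbol U$ is a trigonometric polynomial. If there are infinitely many solutions, all cumulants of order two or more are constant along it. All standardized projections of $\boldsymbol U$ then have the same law, so $F$ is elliptical. The converse is immediate. ∎

### A.7. Proof of Theorem 4

In this proof $\kappa_{jk}$ denotes the cumulants of $\boldsymbol U$, and $\kappa\in\mathbb R^{12}$ collects those of orders two to four. Reparametrize regular slopes by
$$z=(p,q,r,s)=\Big(\frac{\beta_{00}-\beta_{00}'}{\beta_{01}'},\ \frac{\beta_{01}}{\beta_{01}'},\ \frac{\beta_{10}}{\beta_{10}'},\ \frac{\beta_{11}-\beta_{11}'}{\beta_{10}'}\Big).$$
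This is a diffeomorphism onto $\{qr\ne0\}$, and it sends the truth to $z_0=(0,1,1,0)$. The errors drop out of (5), leaving
$$g_{jk}=\sum_{l=0}^k\binom kl p^{k-l}q^l\kappa_{j+k-l,\,l}-\sum_{l=0}^j\binom jl r^ls^{j-l}\kappa_{l,\,j+k-l}.$$
So $g=\Lambda_z\kappa$, where the $6\times12$ matrix $\Lambda_z$ is block diagonal, with one block for each order $d=j+k$. We split the values $z\neq z_0$ into four sets, and show that on each the rank of $\Lambda_z$ exceeds the dimension of the set.

1. *The set $ps\notin\{0,1\}$, of dimension four.* The block $d=2$ is nonzero. For $d=3,4$, the rows $(d-1,1)$ and $(d-2,2)$ and the columns $\kappa_{d0}$ and $\kappa_{0d}$ give the minor $ps^{d-2}(ps-1)\neq0$. The rank is at least five.
2. *The set $ps\in\{0,1\}$ with $(p,s)\ne(0,0)$, of dimension three.* By symmetry between the arms, assume that $s\ne0$. The blocks $d=2,3$ are nonzero. The rows $(3,1)$ and $(2,2)$ and the columns $\kappa_{13}$ and $\kappa_{04}$ give the minor $rs^4\neq0$. The rank is at least four.
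3. *The set $p=s=0$ with $(|q|,|r|)\ne(1,1)$, of dimension two.* Here $g_{jk}=(q^k-r^j)\kappa_{jk}$. A coefficient can vanish for only one value of $j/k$, so at most two of the six vanish. The rank is at least four.
4. *The three remaining points.* At each of them $q-r$ or $q-r^2$ is nonzero. The rank is at least one.

The semialgebraic set $\{(z,\kappa):z\ne z_0,\ \Lambda_z\kappa=0\}$ therefore has dimension at most eleven. So does its projection to $\mathbb R^{12}$, which consequently lies in the zero set of a nonzero polynomial $\Pi_1$ [7, Section 2.8].

An irregular competitor with $\beta_{01}'=0$ makes $Y(0)-\beta_{00}'S(0)$ independent of $S(0)$. The mixed cumulants of orders $(1,1)$ and $(2,1)$ then give $\kappa_{20}\kappa_{21}-\kappa_{11}\kappa_{30}=0$. Let $\Pi_2$ be the product of this polynomial and its counterpart for the other arm.

At $z_0$, the Jacobian of $g$ with respect to $z$ has rows
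$$(k\kappa_{j+1,k-1},\ k\kappa_{jk},\ -j\kappa_{jk},\ -j\kappa_{j-1,k+1}).$$
Let $\Pi_3$ be the determinant of the rows $(1,1)$, $(2,1)$, $(1,2)$ and $(1,3)$. It equals $-3$ when $\kappa_{20}=\kappa_{21}=\kappa_{12}=\kappa_{04}=1$ and the other entries vanish, so it is a nonzero polynomial. Put $\Pi=\Pi_1\Pi_2\Pi_3$.

For part 1, any model that fits the data has finite fourth moments. It has regular slopes because $\Pi_2\ne0$. These slopes solve $g=0$, so they equal $\boldsymbol\beta$ because $\Pi_1\neq0$. The means then determine the intercepts, and the first term of $g_{11}(\boldsymbol\beta)$ equals $\operatorname{Cov}\{S(0),S(1)\}$.

Given these parameters, $P_0$ determines $h(u,v)=\phi(u,v)E(e^{iv\epsilon_0/\beta_{01}})$, and $P_1$ determines $\phi(0,v)$. Every compatible model satisfies $\phi(u,v)h(0,v)=h(u,v)\phi(0,v)$. Under the stated condition, $h(0,\cdot)$ is nonzero on a dense set, so this identity determines $\phi$ by continuity.

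For part 2, $\hat g$ is a smooth function of the slopes and of the sample moments up to order four in each arm. It converges uniformly to $g$ on the compact set, together with its derivatives. The zero of $g$ is unique, so $\hat{\boldsymbol\beta}$ is consistent. The Jacobian $D$ of $g$ at $\boldsymbol\beta$ has rank four because $\Pi_3\ne0$. Expanding the first-order condition, as in [18], gives
$$\sqrt n(\hat{\boldsymbol\beta}-\boldsymbol\beta)=-(D^TD)^{-1}D^T\sqrt n\,\hat g(\boldsymbol\beta)+o_p(1).$$
The central limit theorem for the sample moments and the delta method give asymptotic normality. The estimators of $PCE(\boldsymbol u)$ and $\rho$ are smooth functions of $\hat{\boldsymbol\beta}$ and the same moments, so they are asymptotically normal as well. ∎
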